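\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}

\title[Edge recovery by Gamma process mixtures]{Edge recovery in tomography by symmetric Gamma process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that one fixed symmetric Gamma process mixture of Gaussians, with normal locations and Wishart covariance matrices, inverts the noisy X-ray transform at the minimax rate up to logarithmic factors. This holds simultaneously for images with edges, for bounded functions of bounded variation and for a range of Besov balls. In the plane, the posterior attains the Cand\`es--Donoho rate $n^{-2/5}$ for curved edges. The rates follow from an oracle inequality for translation invariant inverse problems of degree at most one. Its proof replaces tests by the action of the heat flow on the prior.
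\end{abstract}

\maketitle

\section{Introduction}

Mixtures of kernels by a signed L\'evy random measure were developed as priors for regression by \citet{WCT}. \citet{NB} studied the case of the symmetric Gamma process. Their rates concern direct regression on H\"older classes, and are polynomially suboptimal for location-scale kernels; see also \citet{CDB} and \citet{NR}. They argue, however, that mixtures are most useful in indirect problems. As an illustration, they reconstruct the Shepp--Logan phantom from its noisy Radon transform, using elongated Gaussians that can line up with the edges. No theorem accompanies this experiment, and in their later work on quantum tomography rates are obtained only for series priors \citep{NB2}. We ask whether such a mixture recovers edges as well as any method can.

The benchmark is due to \citet{CD}. For planar images that are $C^2$ away from $C^2$ curves, observed through the Radon transform at noise level $n^{-1/2}$, the minimax squared error is $n^{-2/5+o(1)}$. It is attained by thresholding a curvelet decomposition built for the operator. Wavelet methods give $n^{-1/3}$ and linear methods give $n^{-1/4}$.

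Priors that preserve edges have been sought at least since \citet{LS} showed that the total variation prior loses this property as the discretization is refined. To our knowledge, none has been proved to reach the above benchmark. Adaptive rates in inverse problems are available under homogeneous smoothness, for series priors \citep{Ray,GS} and for location mixtures with a common bandwidth \citep{KS}. \citet{MNP} treat smooth functionals in X-ray problems under Gaussian priors. \citet{AW} allow spatially inhomogeneous truths, with wavelet priors tuned to their Besov regularity. \citet{LG} obtain nearly optimal rates for a boundary, from direct observations and with a prior on the boundary itself.

The usual approach, formalized by \citet{KS}, is to obtain a rate in the direct problem by testing and then to invert the operator on a sieve. For the class above, the smooth part of the image forces a squared direct error of order at least $n^{-5/7}$. Inverting up to frequency $\Lambda$ then gives the bound $\Lambda n^{-5/7}+\Lambda^{-1}$, which is at best $n^{-5/14}$. To reach $n^{-2/5}$ one has to know how the posterior error is spread across frequencies, although the prior has no orthogonal structure and its atoms may cancel each other.

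We obtain this information from a symmetry. The heat flow sends Gaussians to Gaussians, and under a Wishart base measure it increases the prior weight of thin atoms. It also contracts the distance induced by the likelihood. By the data-processing inequality, the posterior can then keep thin atoms only to the extent that the true image needs them.

The first part of the paper describes the prior and states the results: an oracle inequality (Theorem~\ref{thm:oracle}), and adaptive rates for images with edges and for Besov and bounded variation classes (Theorems~\ref{thm:edges} and~\ref{thm:besov}). The second part contains the proofs.

\section{Symmetric Gamma process mixtures}

\subsection{Location-scale mixtures}

For $\mu\in\R^d$ and a positive definite matrix $\Sigma$, let
\[
K_{\mu,\Sigma}(x):=\exp\{-\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu)\}.
\]
An \emph{atom} is a triple $\theta=(u,\mu,\Sigma)$ with $u\in\R$. We write $\varphi_\theta:=uK_{\mu,\Sigma}$, and $\lambda(\theta)$ for the smallest eigenvalue of $\Sigma$. The jumps of a symmetric Gamma process with parameters $\alpha,\eta>0$ form a Poisson process $\omega$ of atoms with intensity
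\[
\nu(d\theta)=\alpha|u|^{-1}e^{-\eta|u|}\,du\,F_\mu(d\mu)\,F_\Sigma(d\Sigma).
\]
The prior $\Pi$ is the law of $\omega$, or of the mixture $f=f_\omega:=\sum_{\theta\in\omega}\varphi_\theta$.

We take for $F_\mu$ any nondegenerate normal law, and for $F_\Sigma$ any Wishart law with more than $d+1$ degrees of freedom. Thus $F_\Sigma$ has density proportional to $(\det\Sigma)^ae^{-\tr(V\Sigma)}$, with $a>0$ and $V$ positive definite. All these parameters are fixed. Unlike the inverse-Wishart law, $F_\Sigma$ gives polynomial mass to small scales.

\subsection{Convergence of mixtures}

Let $\B:=L^1(\R^d)\cap L^2(\R^d)$, with norm $\|g\|_\B:=\|g\|_1+\|g\|_2$, and let $\widehat g(\xi):=\int e^{-ix\cdot\xi}g(x)\,dx$. Put
\[
m(\theta):=|u|\sqrt{\det\Sigma},\qquad
\sigma(\theta):=|u|^{1/(2d)}(1+\tr\Sigma)^{1/4},\qquad
S:=\sum_{\theta\in\omega}\sigma(\theta).
\]
Then $\|\varphi_\theta\|_1$ is a constant multiple of $m$, and $\|\varphi_\theta\|_2^2$ of $|u|m$. Since $|u|\vee m\le\sigma^{2d}$,
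\begin{equation}\label{eq:norms}
\|\varphi_\theta\|_\B\le C\sqrt m\,\sigma^d\le C\sigma^{2d},\qquad
\int|\xi||\widehat\varphi_\theta(\xi)|^2d\xi\le C|u|m\lambda^{-1/2}\le C\sigma^{4d}.
\end{equation}
We have $e^\sigma-1\le\sigma e^\sigma$ and $\sigma\le(1+|u|+\tr\Sigma)^{3/4}$, so $\int(e^\sigma-1)\,d\nu<\infty$. By Campbell's formula, $\int e^S\,d\Pi<\infty$. In particular, the series defining $f$ almost surely converges absolutely in $\B$.

\subsection{Action of the heat flow}

For $s>0$, let $P_s$ be the Fourier multiplier with symbol $\exp\{-s(1+|\xi|^2/2)\}$. Then $P_s\varphi_\theta=\varphi_{\theta_s}$, where
\[
\theta_s:=\Big(ue^{-s}\sqrt{\det\Sigma/\det(\Sigma+sI)},\ \mu,\ \Sigma+sI\Big).
\]
The map $\theta\mapsto\theta_s$ is injective, decreases $|u|$ and leaves $me^{\lambda}$ unchanged. It preserves the measure $|u|^{-1}du\,d\mu\,d\Sigma$. The density $\pi$ of $\nu$ with respect to this measure satisfies
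\begin{equation}\label{eq:flow}
\pi(\theta_s)\ge\pi(\theta)\,\big(1+s/\lambda(\theta)\big)^a\,e^{-s\tr V}.
\end{equation}
The scale invariance of $du/|u|$ used here is also what underlies the quasi-invariance of the Gamma process \citep{TVY}.

\section{Rates of convergence}

\subsection{Notations}

We write $L:=\log n$ and always take $n$ large. The symbol $\lesssim$ denotes inequality up to a constant, and $\lessapprox$ inequality up to a factor $CL^C$. Constants may depend on $d$, the prior, the operator and the fixed parameters of the statement at hand. The H\"older space $\mathcal C^\beta$ is defined using derivatives up to the largest integer strictly smaller than $\beta$, so $\mathcal C^1$ consists of bounded Lipschitz functions. Besov spaces on $\R^d$ are denoted by $B^\beta_{p,\infty}$.

\subsection{The model}

Let $T$ be a linear map from $\B$ to a separable real Hilbert space $\HH$, and let $W$ be Gaussian white noise on $\HH$. We observe
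\[
Y=Tf_0+n^{-1/2}W.
\]
We assume that for some $t\in[0,1]$ and some locally integrable function $w$,
\begin{equation}\label{eq:T}
\begin{gathered}
\|Tg\|^2=\int|\widehat g(\xi)|^2w(\xi)\,d\xi,\\
w(\xi)\gtrsim(1+|\xi|)^{-2t}\ \text{ for all }\xi,\qquad
w(\xi)\lesssim|\xi|^{-2t}\ \text{ for }|\xi|\ge1.
\end{gathered}
\end{equation}
Hence $\|Tg\|\lesssim\|g\|_\B$. By the Fourier slice theorem, the X-ray transform in dimension $d\ge2$ satisfies \eqref{eq:T} with $w\propto|\xi|^{-1}$ and $t=1/2$. For $d=2$ it is the Radon transform. Other examples are the Radon transform in $\R^3$ ($t=1$), convolution with a Bessel kernel of order $t$, and the identity ($t=0$).

We study the posterior risk
\[
\mathcal R_n(f_0):=E\int\|f-f_0\|_2^2\,\Pi(df\mid Y).
\]
It bounds the mean squared error of the posterior mean. By Markov's inequality, the posterior contracts in $L^2$ at rate $\mathcal R_n(f_0)^{1/2}$.

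\subsection{A general result}

Fix $R\ge1$. Call a finite mixture $f_*=\sum_{l=1}^kc_lK_{\mu_l,\Sigma_l}$ \emph{admissible} if $k\le n^R$, $|c_l|\le R$, $|\mu_l|\le R\log n$, and the eigenvalues of each $\Sigma_l$ lie in $[n^{-R},R]$. Let $\lambda_l$ be the smallest eigenvalue of $\Sigma_l$, and put
\[
\kappa_l:=\sqrt n\,\lambda_l^{t/2}\,\|c_lK_{\mu_l,\Sigma_l}\|_2.
\]

\begin{theorem}\label{thm:oracle}
There are constants $C$ and $n_0$ such that for all $n\ge n_0$, all $f_0$ with $\|f_0\|_\B\le R$ and all admissible $f_*$,
\[
\mathcal R_n(f_0)\le C(\log n)^5\bigg\{\|f_0-f_*\|_\B^2+\frac1n+\frac1n\sum_{l=1}^k\Big(\frac{1+\kappa_l}{\lambda_l}\Big)^t\bigg\}.
\]
\end{theorem}

The quantity $\lambda_l^{-t}/n$ is the noise variance after inversion at frequency $\lambda_l^{-1/2}$, and $\kappa_l$ is the corresponding signal-to-noise ratio. Each atom is therefore charged according to its own width. No separation or incoherence of the atoms is required.

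The lower bound on $w$ is used only in the last step of the proof. If it holds just on a set of frequencies, as in limited-angle tomography, the theorem holds for the part of the error carried by that set.

\subsection{Results}

Let $d\ge2$, $\beta>0$, $\gamma\in[1,2]$ and $M\ge1$. Write $x=(x',x_d)$. Let $\mathcal F(\beta,\gamma,M)$ be the set of sums of at most $M$ functions $\psi\mathbf 1_\Omega$, where
\begin{itemize}
\item $\psi$ is supported in $\{|x|\le M\}$ and $\|\psi\|_{\mathcal C^\beta}\le M$;
\item $\Omega$ is a rotation of a set $\{x_d>b(x')\}$ with $\|b\|_{\mathcal C^\gamma}\le M$.
\end{itemize}
We also allow $\gamma=\infty$, by which we mean that $b$ is a constant in $[-M,M]$. By a partition of unity, any finite sum of $\mathcal C^\beta$ functions cut off by bounded $\mathcal C^\gamma$ domains belongs to such a class. Edges may cross. The Shepp--Logan phantom is an example with $\gamma=2$.

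\begin{theorem}\label{thm:edges}
Let
\[
\epsilon_n^2:=n^{-1/(1+\zeta)},\qquad
\zeta:=\max\Big\{2t+\frac{d-1}\gamma,\ \frac{d+2t}{2\beta}\Big\}.
\]
Then $\mathcal R_n(f_0)\lessapprox\epsilon_n^2$ uniformly over $f_0\in\mathcal F(\beta,\gamma,M)$. If $t\le1/2$, every estimator has maximal mean squared $L^2$ error $\gtrsim\epsilon_n^2/\log n$ on this class.
\end{theorem}

For the planar Radon transform with $\gamma=2$ and $\beta\ge1$, this is the rate $n^{-2/5}$. For straight edges and $\beta\ge3/2$, the same posterior attains $n^{-1/2}$. The lower bound is a standard hypercube argument, as in \citet{CD}, and is included for completeness.

\begin{theorem}\label{thm:besov}
Consider functions $f_0$ supported in $\{|x|\le M\}$ with $\|f_0\|_\infty\le M$.
\begin{enumerate}
\item Let $1\le p\le2$, $\beta>0$ and $p_*:=2(d+2t)/(2\beta+2t+d)$. If $t\le p_*\le p$, then $\mathcal R_n(f_0)\lessapprox n^{-2\beta/(2\beta+2t+d)}$ uniformly over $\|f_0\|_{B^\beta_{p,\infty}}\le M$.
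\item If $d+2t\ge2$, then $\mathcal R_n(f_0)\lessapprox n^{-1/(d+2t)}$ uniformly over functions of total variation at most $M$.
\end{enumerate}
\end{theorem}

These are the minimax exponents found by \citet{Don} and by \citet{AM}, respectively, for operators with a wavelet-vaguelette decomposition. The prior is the same in all the statements. It depends on none of $n$, $T$, $\beta$, $\gamma$, $p$ and $M$.

Some limits of the results should be noted. They concern the exact posterior in the white noise model, whereas the experiment of \citet{NB} uses sampled data, a particle approximation and a two-parameter family of matrices. The logarithmic factors are not optimized. The restriction $t\le1$ comes from the order of the heat equation. So does the condition $p_*\ge t$, which reads $\beta\le9/2$ in planar tomography and is absent from Theorem~\ref{thm:edges}. We do not know whether these two restrictions are necessary.

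\section{Proof of Theorem~\ref{thm:oracle}}

Only the law of the process $g\mapsto W(Tg)$ matters. We may therefore take $Tg=\widehat g$ and $\HH=L^2(w\,d\xi;\mathbb C)$, viewed as a real Hilbert space. Then $P_s$ acts on $\HH$ by multiplication. We put $r:=f_*-f_0$ and
\[
[g]_s^2:=\langle Tg,(1-P_s)Tg\rangle.
\]
We shall bound the posterior risk in each of these seminorms and then sum over dyadic values of $s$.

\subsection{Preliminaries on Gaussian likelihoods}

We use a jointly measurable version of $W$ and write $X(v):=W(v)-\|v\|^2/2$. For a finite nonzero measure $\Lambda$ of mass $|\Lambda|$ and a bounded measurable map $\omega\mapsto v(\omega)\in\HH$, define
\[
\Phi(\Lambda,v):=E\log\int e^{X(v(\omega))}\Lambda(d\omega).
\]
This is increasing in $\Lambda$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log|\Lambda|-\tfrac12\sup\|v\|^2\le\Phi(\Lambda,v)\le\log|\Lambda|.
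\end{equation}
Let $\EE$ denote expectation when, given $W$, the point $\omega$ is drawn from the probability measure proportional to $e^{X(v)}\Lambda$. The next lemma is proved in Appendix~\ref{app}. Its third part is a form of the data-processing inequality.

\begin{lemma}\label{lem:gauss}
Let $v'$ be another bounded map into $\HH$.
\begin{enumerate}
\item If $G$ is a bounded real function, then
\[
\EE[G+X(v')-X(v)]\le\Phi(e^G\Lambda,v')-\Phi(\Lambda,v).
\]
\item If $\|v\|\le\rho$ and $\|v'-v\|\le\varepsilon\le\rho$, then $\Phi(\Lambda,v')\le\Phi(\Lambda,v)+\rho\varepsilon$ and $|\EE W(v'-v)|\le3\rho\varepsilon$.
\item If $U:\HH\to\HH$ is affine and $\|Uh\|^2\le\|h\|^2+c^2$ for all $h$, then $\Phi(\Lambda,v)\le\Phi(\Lambda,Uv)+c^2/2$.
\item If $h$ is a bounded random element of $\HH$, then
\[
\Phi(\Lambda,v+Eh)\le E\Phi(\Lambda,v+h)+\tfrac12E\|h-Eh\|^2.
\]
\end{enumerate}
\end{lemma}

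\subsection{Sieve construction}

Let $D:=n^{R+6d+1}$. Call an atom \emph{active} if it belongs to
\[
\A:=\{\theta:\ m(\theta)e^{\lambda(\theta)}>D^{-18}\}.
\]
The heat flow maps $\A$ into itself. Let $N$ be the number of active atoms of $\omega$, and put $\tau(\theta):=(1+|u|+|\mu|+\tr\Sigma)^{1/2}$. For fixed $\Sigma$, the integral of $|u|^{-1}e^{\sqrt{|u|}-\eta|u|}$ over the active values of $u$ is $\lesssim L+\tr\Sigma$. Hence $\nu(\A)\le\int_\A e^\tau d\nu\lesssim L$. Define
\[
\Theta_n:=\Big\{S\le n^2,\ \sum_{\theta\in\omega\cap\A}\tau(\theta)\le n^2\Big\},\qquad
\Theta_n':=\{S\le n^3\},
\]
and let $\Pi_n$ and $\Pi_n'$ be the unnormalized restrictions of $\Pi$ to these sets. By Campbell's formula and Markov's inequality, $\Pi(\Theta_n^c)\le e^{-n^2+CL}$.

On $\Theta_n$ we have $N\le n^2$. Every active atom then satisfies $|u|+|\mu|+\tr\Sigma\le n^4$, and therefore $\lambda\ge n^{-C}$. We shall use twice the following consequence of differentiating in $\theta$: if $|u|\le n^C$ and the eigenvalues of $\Sigma$ lie in $[n^{-C},n^C]$, then $\theta\mapsto\varphi_\theta\in\B$ is Lipschitz with a constant polynomial in $n$.

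For a map $\omega\mapsto g\in\B$, write
\[
\ell(g):=X\big(\sqrt n\,T(g-f_0)\big),\qquad
\Psi(\Lambda,g):=\Phi\big(\Lambda,\sqrt n\,T(g-f_0)\big),\qquad
\Psi_0:=\Psi(\Pi_n,f).
\]
Thus $\ell$ is the log-likelihood ratio. Let $Z:=\int e^{\ell(f)}d\Pi$. From now on, $\EE$ refers to the posterior conditioned on $\Theta_n$, averaged over the data.

\begin{lemma}\label{lem:sieve}
We have $E\log Z\le\Psi_0+e^{-n}$ and $\mathcal R_n(f_0)\le\EE\|f-f_0\|_2^2+1/n$.
\end{lemma}

\begin{proof}
Let $Z_n:=\int e^{\ell(f)}d\Pi_n$. For a large constant $C$, the set $A_0:=\Theta_n\cap\{\|f\|_\B\le C\}$ has prior probability at least $1/2$. By Cauchy--Schwarz, $Z_n^{-1}\le4\int_{A_0}e^{-\ell(f)}d\Pi$, so $EZ_n^{-1}\le e^{Cn}$. For every event $A$, a second use of Cauchy--Schwarz gives
\[
E\Big(Z_n^{-1}\int_Ae^{\ell(f)}d\Pi\Big)^{1/2}\le e^{Cn}\,\Pi(A)^{1/2}.
\]
Taking $A=\Theta_n^c$ and using $\log(1+y)\le\sqrt y$ proves the first claim.

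The display also bounds $E\Pi(A\mid Y)$. Hence $E\Pi(S>y\mid Y)\le e^{Cn-y/2}$, and \eqref{eq:norms} yields $E\int\|f-f_0\|_2^4\,\Pi(df\mid Y)\lesssim n^{8d}$. Since $E\Pi(\Theta_n^c\mid Y)\le e^{-n}$, the set $\Theta_n^c$ contributes at most $1/n$ to the risk. On $\Theta_n$, conditioning only increases the posterior.
\end{proof}

Call a term $g$ \emph{negligible} if $\|Tg\|\lesssim D^{-8}$ uniformly. By \eqref{eq:norms}, on $\Theta_n$ the sum of the inactive atoms has $\B$-norm $\lesssim D^{-9}S^d$, so it is negligible. Every function to which $\Psi$ is applied below has $\B$-norm at most $D$. By Lemma~\ref{lem:gauss}(2), a negligible term therefore changes $\Psi$ by $O(nD^{-7})=O(D^{-6})$.

\subsection{Adding atoms}

We first bound the cost of translating the prior by a finite mixture.

\begin{lemma}\label{lem:birth}
Let $h=\sum_{l=1}^{k'}\varphi_{\theta^l}$, where $0\le k'\le2n^R$ and the atoms $\theta^l$ have weights $O(1)$, centres $\mu^l$ and eigenvalues in $[n^{-R}/2,2R]$. Then
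\[
\Psi(\Pi_n',f+h)\le\Psi_0+C\sum_{l=1}^{k'}(L+|\mu^l|^2)+CD^{-6}.
\]
\end{lemma}

\begin{proof}
For $k'=0$ this follows from Lemma~\ref{lem:sieve}. Otherwise let $\varepsilon:=n^{-C_1}$, and let $U_l$ be the set of atoms with $|u|\ge\varepsilon$ whose coordinates are all within $2\varepsilon$ of those of $\theta^l$. If $C_1$ is large enough, $\sum_l\varphi_{y_l}-h$ is negligible for all $y\in U:=\prod_lU_l$. Moreover,
\[
\exp\{-C(L+|\mu^l|^2)\}\le\nu(U_l)<\infty.
\]
The multivariate Mecke equation \citep[Theorem~4.4]{LP} gives
\[
\int_U\int e^{\ell(f_\omega+\sum_l\varphi_{y_l})}\,\Pi_n'(d\omega)\,\nu^{k'}(dy)=\int e^{\ell(f_\omega)}\mathcal M(\omega)\,\Pi(d\omega).
\]
Here $\mathcal M(\omega)$ counts the tuples $y\in U$ of distinct atoms of $\omega$ whose removal leaves a configuration in $\Theta_n'$. If $\mathcal M(\omega)>0$, then $\omega$ has at most $k'+n^3\varepsilon^{-1/(2d)}$ atoms with $|u|\ge\varepsilon$. Thus $\mathcal M\le n^{Ck'}$.

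By Jensen's inequality, the $\nu^{k'}$-average over $U$ of $\Psi(\Pi_n',f+\sum_l\varphi_{y_l})$ is at most $E\log Z+Ck'L-\sum_l\log\nu(U_l)$. We conclude with Lemma~\ref{lem:sieve}.
\end{proof}

We need to translate by $(1-P_s)f_*$. Lemma~\ref{lem:birth} alone would charge every atom of $f_*$, including those that the flow barely moves. Random sampling, in the manner of Maurey's lemma \citep{Pis}, avoids this. For $D^{-6}\le s\le1$, put
\[
q_l:=\min\Big\{1,\frac{s(1+\kappa_l)}{\lambda_l}\Big\},\qquad
\Delta_s:=n[r]_s^2+L^2\Big(s+\sum_{l=1}^kq_l\Big).
\]

\begin{lemma}\label{lem:maurey}
We have $\Psi\big(\Pi_n',f+(1-P_s)f_*\big)\le\Psi_0+C\Delta_s$.
\end{lemma}

\begin{proof}
We construct independent random functions $H_l$ with $EH_l=(1-P_s)c_lK_{\mu_l,\Sigma_l}$. If $q_l=1$, take $H_l$ equal to this function, which is a sum of two atoms.

Suppose $q_l<1$, and drop the index $l$. Then $s<\lambda$. Let $\Sigma':=\Sigma-\lambda I/2$ and $\phi(z):=(1-e^{-z})/z$. Comparing Fourier transforms shows that
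\[
(1-P_s)K_{\mu,\Sigma}=\frac s\lambda\int(1-P_\lambda)K_{\mu+\sqrt\lambda y,\Sigma'}\,\varrho(y)\,dy,
\]
where the real function $\varrho$ is defined by
\[
\widehat\varrho(\xi):=\sqrt{\frac{\det\Sigma}{\det\Sigma'}}\ \frac{\phi(sz/\lambda)}{\phi(z)}\,e^{-|\xi|^2/4},\qquad z:=\lambda+|\xi|^2/2.
\]
The ratio of determinants is at most $2^d$. On $[0,\infty)$, all derivatives of $\phi$ are bounded and $\phi(z)\ge1/(1+z)$. Hence $\varrho$ stays in a bounded subset of the Schwartz space. In particular $|\varrho|\lesssim p_0$, where $p_0$ is the probability density proportional to $(1+|y|)^{-d-3}$.

With probability $1-q$, set $H=0$. With probability $q$, draw $y$ from $p_0$ and set
\[
H:=\frac{cs}{q\lambda}\,\frac{\varrho(y)}{p_0(y)}\,(1-P_\lambda)K_{\mu+\sqrt\lambda y,\Sigma'}.
\]
This has the required mean. It is a sum of two atoms with bounded weights, because $s/(q\lambda)=1/(1+\kappa)$. Splitting the integral in \eqref{eq:T} at $|\xi|=1$ gives
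\[
\|T(1-P_\lambda)K_{\mu+\sqrt\lambda y,\Sigma'}\|^2
\lesssim\lambda^2\|K_{\mu,\Sigma}\|_1^2+\lambda^t\|K_{\mu,\Sigma}\|_2^2
\lesssim\lambda^t\|K_{\mu,\Sigma}\|_2^2.
\]
Therefore $nE\|TH\|^2\lesssim q\kappa^2/(1+\kappa)^2\le q$.

Apply Lemma~\ref{lem:gauss}(4) to $\sqrt n\,T\sum_lH_l$, whose variance is $\lesssim\sum_lq_l$. Then apply Lemma~\ref{lem:birth} to each realization of $\sum_lH_l$. Since $p_0$ has a finite second moment and $|\mu_l|\le RL$, the expected cost is $\lesssim L^2\sum_lq_l+D^{-6}$.
\end{proof}

\subsection{Counting thin atoms}

Let
\[
\widetilde f:=P_sf+(1-P_s)f_*,\qquad
G:=a\sum_{\theta\in\omega\cap\A}\log\big(1+s/\lambda(\theta)\big)-sN\tr V.
\]
The function $G$ is bounded on $\Theta_n$, and $\widetilde f-f_0=P_s(f-f_0)+(1-P_s)r$. The symbol of $P_s$ lies in $(0,1)$, so convexity of the square gives
\begin{equation}\label{eq:contract}
\|P_sh+(1-P_s)Tr\|^2\le\|h\|^2-\langle h,(1-P_s)h\rangle+[r]_s^2,\qquad h\in\HH.
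\end{equation}

\begin{proposition}\label{pro:count}
For $D^{-6}\le s\le1$,
\begin{gather}
\Psi(e^G\Pi_n,\widetilde f)\le\Psi_0+C\Delta_s,\label{eq:transport}\\
s\,\EE N+\EE\sum_{\theta\in\omega\cap\A}\min\{1,s/\lambda(\theta)\}\lesssim\Delta_s.\label{eq:count}
\end{gather}
\end{proposition}

\begin{proof}
Let $\omega_s$ be obtained from $\omega$ by replacing each active atom $\theta$ by $\theta_s$. Under $\Pi$, the active atoms are independent of the others and have law $e^{-\nu(\A)}\sum_{j\ge0}(\nu|_\A)^j/j!$. Change variables in each term and use \eqref{eq:flow}. This shows that the image of $e^G\Pi$ under $\omega\mapsto\omega_s$ is at most $\Pi$.

Since $\sigma(\theta_s)\le(1+d)^{1/4}\sigma(\theta)$, the map sends $\Theta_n$ into $\Theta_n'$. Thus the image of $e^G\Pi_n$ is at most $\Pi_n'$. The difference $f_{\omega_s}-P_sf_\omega$ involves only inactive atoms and is negligible on $\Theta_n$. Hence
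\[
\Psi(e^G\Pi_n,\widetilde f)\le\Psi\big(\Pi_n',f+(1-P_s)f_*\big)+CD^{-6},
\]
and Lemma~\ref{lem:maurey} gives \eqref{eq:transport}.

Next, Lemma~\ref{lem:gauss}(1), followed by Lemma~\ref{lem:gauss}(3) with \eqref{eq:contract}, yields
\begin{equation}\label{eq:G}
\EE G\le\Psi(e^G\Pi_n,f)-\Psi_0\le\Psi(e^G\Pi_n,\widetilde f)+\tfrac n2[r]_s^2-\Psi_0\le C\Delta_s.
\end{equation}

It remains to bound $\EE N$. By Lemma~\ref{lem:gauss}(1) and \eqref{eq:jensen},
\[
\EE N\le\log\int e^Nd\Pi-\Psi_0\le CL-\Psi_0.
\]
The event $\Theta_n\cap\{N=0\}$ has prior probability at least $e^{-CL}$, and $f$ is negligible on it. So \eqref{eq:jensen} gives $\Psi(\Pi_n',f+f_*)\ge-CL-n\|Tr\|^2$. Lemma~\ref{lem:birth} with $h=f_*$ then shows that $-\Psi_0\le n\|Tr\|^2+CL^2(k+1)$.

Finally, $s\|Tr\|^2\le2[r]_s^2$ and $s\le Rq_l$, so $s\,\EE N\lesssim\Delta_s$. Together with \eqref{eq:G} and $a>0$, this proves \eqref{eq:count}.
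\end{proof}

\subsection{The risk at one scale}

\begin{proposition}\label{pro:scale}
If $s=4^{-J}\ge D^{-6}$ for an integer $J\ge1$, then $n\,\EE[f-f_0]_s^2\lesssim L^2\Delta_s$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gauss}(1) and \eqref{eq:transport}, $\EE[G+\ell(\widetilde f)-\ell(f)]\le C\Delta_s$. By \eqref{eq:count}, $\EE G\ge-C\Delta_s$. Now use \eqref{eq:contract}, and the fact that $W$ has mean zero at a deterministic vector. We obtain
\begin{equation}\label{eq:energy}
\tfrac n2\,\EE[f-f_0]_s^2\le C\Delta_s+\sqrt n\,\EE W\big((1-P_s)Tf\big).
\end{equation}
We bound the last term one frequency band at a time. Let $\chi_0,\dots,\chi_J$ be the indicators of
\[
\{|\xi|\le1\},\qquad\{2^{j-1}<|\xi|\le2^j\}\quad(0<j<J),\qquad\{|\xi|>2^{J-1}\}.
\]
On band $j$, the symbol of $1-P_s$ is at most $2\cdot4^{j-J}$.

There is a deterministic set of at most $n^{C_2}$ atoms such that, on $\Theta_n$, each active $\varphi_\theta$ can be rounded to one of them with error at most $D^{-9}$ in $\B$. Let $f_{(0)}$ be the sum of all rounded active atoms. For $j\ge1$, let $f_{(j)}$ be the sum of those for which $\lambda(\theta)\le C_3L4^{-j}$ before rounding. Let $N_j$ be the number of terms of $f_{(j)}$.

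An active atom omitted from $f_{(j)}$ satisfies $|\widehat\varphi_\theta|\lesssim n^{-C_3/16}|\widehat\varphi_{(u,\mu,\Sigma/2)}|$ on band $j$. Thus, for $C_3$ large, $\|\chi_jT(f-f_{(j)})\|\lesssim n^2D^{-9}+n^{2d}D^{-9}$, and the sum of these errors over $j$ is $\lesssim D^{-8}$. Put $v_j:=\chi_j(1-P_s)Tf_{(j)}$. By Lemma~\ref{lem:gauss}(2),
\begin{equation}\label{eq:bands}
\sqrt n\,\EE W\big((1-P_s)Tf\big)\le\sum_{j=0}^J\sqrt n\,\EE W(v_j)+Cs.
\end{equation}

Fix $j$. Let $(v_j',N_j')$ be a copy of $(v_j,N_j)$ independent of $(W,\omega)$, so that $\EE W(v_j)=\EE W(v_j-v_j')$. When $N_j+N_j'=i$, the vector $v_j-v_j'$ is either zero or in a deterministic set $\mathcal V_i$ of at most $(2n^{C_2})^i$ nonzero vectors. It is zero if $i=0$. Let $\Xi_j:=W(v_j-v_j')/\|v_j-v_j'\|$, with $0/0=0$. Since $y\le e^y$,
\[
\frac{\Xi_j^2}4\le C_4L(N_j+N_j')+\sum_{i\ge1}\sum_{h\in\mathcal V_i}\exp\Big\{\frac{W(h)^2}{4\|h\|^2}-C_4iL\Big\}.
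\]
For $C_4$ large, the double sum has expectation at most $D^{-6}$. Hence $\EE\Xi_j^2\lesssim L\,\EE N_j+s$.

Let $e_j:=\EE\|\chi_j(1-P_s)^{1/2}T(f-f_0)\|^2$, so that $\sum_je_j=\EE[f-f_0]_s^2$. Then
\[
\EE\|v_j-v_j'\|^2\le2\,\EE\|v_j-\chi_j(1-P_s)Tf_0\|^2\lesssim4^{j-J}(e_j+D^{-16}).
\]
The Cauchy--Schwarz and arithmetic-geometric mean inequalities now give
\[
\sqrt n\,\EE W(v_j)\le\tfrac n4(e_j+D^{-16})+C4^{j-J}(L\,\EE N_j+s).
\]
Summing a geometric series for each atom, we have
\[
\sum_{j=0}^J4^{j-J}N_j\lesssim sN+L\sum_{\theta\in\omega\cap\A}\min\{1,s/\lambda(\theta)\}.
\]
By \eqref{eq:count}, the right side of \eqref{eq:bands} is therefore at most $\frac n4\EE[f-f_0]_s^2+CL^2\Delta_s$. Insert this in \eqref{eq:energy}.
\end{proof}

\subsection{End of the proof}

Let $J_*$ be the largest integer with $2^{J_*}\le D^3$, so that $J_*\lesssim L$. If $|\xi|\le2^{J_*}$, there is $J\in\{1,\dots,J_*\}$ with $2^J\asymp1+|\xi|$. The lower bound on $w$ then gives
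\[
\int_{|\xi|\le2^{J_*}}|\widehat f-\widehat f_0|^2\lesssim\sum_{J=1}^{J_*}4^{Jt}\,[f-f_0]_{4^{-J}}^2.
\]
Since $0\le t\le1$, we have $\min\{1,y\}\le y^t$. Hence, for $s\le1$,
\[
s^{-t}[r]_s^2\lesssim\|r\|_\B^2,\qquad
s^{-t}q_l\le\Big(\frac{1+\kappa_l}{\lambda_l}\Big)^t,\qquad
s^{1-t}\le1.
\]
By Proposition~\ref{pro:scale}, the frequencies $|\xi|\le2^{J_*}$ thus contribute to $\EE\|f-f_0\|_2^2$ at most the bound stated in the theorem.

On $\Theta_n$, \eqref{eq:norms} and the triangle inequality give $\int|\xi||\widehat f-\widehat f_*|^2\le D^2$. The remaining frequencies therefore contribute $\lesssim\|r\|_2^2+2^{-J_*}D^2\lesssim\|r\|_2^2+1/n$. Lemma~\ref{lem:sieve} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:edges}}

\subsection{Approximation of functions}

Gaussians are known to match the nonlinear approximation rates of wavelets \citep{HR}, and anisotropic Gaussians those of curvelets \citep{EHR}. We also need to control the weights and widths, so we give a direct construction.

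Let $h_i:=2^{-i}/L$, $\mathcal Z_i:=\{z\in h_i\mathbb Z^d:|z|\le L\}$ and $K_{iz}:=K_{z,4^{-i}I}$. Note that $\#\mathcal Z_i\lessapprox2^{id}$. We write $O(n^{-\infty})$ for a quantity smaller than every power of $n$.

\begin{lemma}\label{lem:approx}
Let $1\le p\le\infty$ and $\beta>0$. Let $\psi$ be supported in a fixed ball, with $\|\psi\|_\infty+\|\psi\|_{B^\beta_{p,\infty}}\lesssim1$, and let $0\le i_*\lesssim L$ be an integer. There are coefficients with
\[
|c_{iz}|\lesssim1,\qquad\|(c_{iz})_{z\in\mathcal Z_i}\|_{\ell^p}\lessapprox2^{-i(\beta-d/p)},
\]
such that $\psi_*:=\sum_{i=0}^{i_*}\sum_{z\in\mathcal Z_i}c_{iz}K_{iz}$ satisfies $\|\psi_*\|_\infty\lesssim1$ and $\|\psi-\psi_*\|_p\lesssim2^{-i_*\beta}$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be the centred normal density with covariance $4^{-i}I$. Fix an integer $m_0>\beta/2$, and define $Q_{-1}:=0$ and $\widehat Q_i:=1-(1-\widehat\phi_i^{\,3})^{m_0}$ for $i\ge0$. Since $\widehat\phi_{i-1}=\widehat\phi_i^{\,4}$, we can write
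\[
Q_i-Q_{i-1}=\phi_i*\phi_i*k_i,
\]
where $k_i$ is a finite combination of Gaussians. For $i\ge1$, the $k_i$ are the $L^1$-normalized dilates of one function, whose moments of order less than $2m_0$ vanish. Also $1-\widehat Q_0$ vanishes to order $2m_0$ at the origin. The standard kernel estimates in Besov spaces give
\[
\|k_i*\psi\|_p+\|\psi-Q_i*\psi\|_p\lesssim2^{-i\beta}.
\]

Put $g_i:=\phi_i*k_i*\psi$ and $c_{iz}:=(2\pi)^{-d/2}L^{-d}g_i(z)$, so that $c_{iz}K_{iz}=h_i^dg_i(z)\phi_i(\cdot-z)$. These coefficients are bounded. For $p<\infty$, Jensen's inequality and $h_i^d\sum_z\phi_i(z-y)\lesssim1$ give $h_i^d\sum_z|g_i(z)|^p\lesssim\|k_i*\psi\|_p^p$. This proves the $\ell^p$ bound, which is immediate for $p=\infty$.

By Poisson summation, uniformly in $x$ and $y$,
\[
h_i^d\sum_{z\in h_i\mathbb Z^d}\phi_i(x-z)\phi_i(z-y)=\phi_i*\phi_i(x-y)\,\big(1+O(e^{-L^2})\big).
\]
Moreover, $|g_i(z)|\lesssim e^{-c|z|^2}$ for $|z|>L$. Integrating the display against $k_i*\psi(y)$ and summing over $i$, we find that $\psi_*-Q_{i_*}*\psi$ is $O(n^{-\infty})$ in $L^1$ and in $L^\infty$. The result follows.
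\end{proof}

An admissible mixture is $O(n^{-\infty})$ in $\B$ outside a ball of radius $CL$. For $f_0$ supported in a fixed ball, we therefore have
\begin{equation}\label{eq:L1}
\|f_0-f_*\|_\B^2\lessapprox\|f_0-f_*\|_2^2+1/n.
\end{equation}

\subsection{Upper bound}

Admissibility and the penalty in Theorem~\ref{thm:oracle} are invariant under rotations, and approximations of the summands can be added. It is thus enough to approximate one function $\psi\mathbf 1\{x_d>b(x')\}$.

Let $\delta_j:=2^{-j/\gamma}$. Let $b_j$ be the mollification of $b$ at scale $\delta_j$ by a smooth, even, compactly supported kernel. For $\gamma=\infty$ this means $\delta_j=1$ and $b_j=b$. Then
\begin{equation}\label{eq:bj}
\|b_j-b\|_\infty\lesssim2^{-j},\qquad
\|\nabla b_j\|_\infty\lesssim1,\qquad
\|\nabla^ib_j\|_\infty\lesssim2^{-j}\delta_j^{-i}\quad(i\ge2).
\end{equation}
By interpolation, the last bound holds for $b_j-b_{j-1}$ at every order $i\ge0$.

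Let $H$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $H_j(x):=H(2^j(x_d-b_j(x')))$ and $H_{-1}:=0$. Let $j_*$ be the largest integer with $2^{-j_*}\ge\epsilon_n^2$. Replacing the indicator by $H_{j_*}$ causes a squared $L^2$ error $\lesssim\epsilon_n^2$.

Choose a smooth compactly supported $\rho$ on $\R^{d-1}$ whose integer translates sum to one. Then
\[
\psi H_{j_*}=\sum_{j=0}^{j_*}\sum_{v\in\delta_j\mathbb Z^{d-1}}\psi_{jv},\qquad
\psi_{jv}(x):=\psi(x)\,(H_j-H_{j-1})(x)\,\rho\Big(\frac{x'-v}{\delta_j}\Big).
\]
At level $j$ there are $O(\delta_j^{1-d})$ nonzero terms. Define the affine map
\[
A_{jv}(y):=\big(v+\delta_jy',\ b_j(v)+\delta_j\nabla b_j(v)\cdot y'+2^{-j}y_d\big).
\]
Its linear part has norm $O(1)$, smallest singular value $\asymp2^{-j}$ and determinant $2^{-j}\delta_j^{d-1}$. For $d=\gamma=2$ it is a matrix of the shearlet type used by \citet{NB}.

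Substitute $x=A_{jv}(y)$, with $y'$ in the support of $\rho$. By \eqref{eq:bj} and Taylor's formula, $2^j(x_d-b_j(x'))$ equals $y_d$ plus a function of $y'$ whose derivatives of each order are bounded uniformly in $j$ and $v$. The same holds with $b_{j-1}$ in place of $b_j$. Hence the functions $\psi_{jv}\circ A_{jv}$ are supported in a fixed ball and bounded in $\mathcal C^\beta$.

Put
\[
E_{ij}:=2^{-j}4^{-i\beta},\qquad V_{ij}:=4^{(i+j)t}\,2^{id}\,\delta_j^{1-d}.
\]
Apply Lemma~\ref{lem:approx} to each $\psi_{jv}\circ A_{jv}$, with $p=\infty$ and $i_*$ the largest $i$ such that $E_{ij}\ge\epsilon_n^2$. Compose with $A_{jv}^{-1}$ and add the results. This gives a mixture $f_*$, which is admissible for a sufficiently large constant $R$.

The error for $\psi_{jv}$ is uniformly $\lesssim2^{-i_*\beta}$, and its $L^2$ norm outside $A_{jv}(\{|y|\le2L\})$ is $O(n^{-\infty})$. For fixed $j$, these sets have overlap $\lessapprox1$ and total volume $\lessapprox2^{-j}$. The squared error at level $j$ is therefore $\lessapprox E_{i_*j}\lesssim\epsilon_n^2$. There are $O(L)$ levels, so \eqref{eq:L1} gives $\|f_0-f_*\|_\B^2\lessapprox\epsilon_n^2$.

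For each pair $(i,j)$ there are $\lessapprox2^{id}\delta_j^{1-d}$ atoms. They satisfy $\lambda_l\asymp4^{-(i+j)}$ and $\kappa_l^2\lessapprox nE_{ij}/V_{ij}$. By the definition of $\zeta$, we have $V_{ij}\le E_{ij}^{-\zeta}$. These atoms thus contribute to the sum in Theorem~\ref{thm:oracle} an amount
\[
\lessapprox V_{ij}+V_{ij}^{1-t/2}(nE_{ij})^{t/2}\le E_{ij}^{-\zeta}+n^{t/2}E_{ij}^{\,t/2-\zeta(1-t/2)}.
\]
Both exponents of $E_{ij}$ are nonpositive, because $\zeta\ge2t$ and $t\le1$. Since $E_{ij}\ge\epsilon_n^2$ and $\epsilon_n^{-2\zeta}=n\epsilon_n^2$, the right side is at most $2n\epsilon_n^2$. There are $O(L^2)$ pairs $(i,j)$, and the upper bound follows.

\subsection{Lower bound}

We use Assouad's lemma \citep[Section~2.7.2]{Tsy} in the following form. Suppose that a class contains all functions $g_0+\sum_v\varepsilon_vg_v$ with $\varepsilon_v\in\{0,1\}$, where the $g_v$ have disjoint supports and $n\|Tg_v\|^2\lesssim1$. Then its minimax squared $L^2$ risk is $\gtrsim\sum_v\|g_v\|_2^2$.

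First take $b=-M$ and $h:=n^{-1/(2\beta+2t+d)}$. Use $\asymp h^{-d}$ disjoint bumps $g_v=h^\beta\rho_1(\cdot/h-v)$, where $\rho_1$ is smooth, small, compactly supported and of integral zero. Then $\|Tg_v\|^2\lesssim h^{2\beta+2t+d}$, which gives the lower bound $h^{2\beta}$.

Next take a smooth $\psi$ equal to a small positive constant near the origin, and put
\[
h:=(nL)^{-1/(1+2t+(d-1)/\gamma)},\qquad\delta:=h^{1/\gamma}.
\]
For $\gamma\le2$, let $b$ be a sum of any subset of $\asymp\delta^{1-d}$ disjoint smooth nonnegative bumps near the origin, of width $\delta$ and height a small multiple of $h$. For $\gamma=\infty$, let $b\in\{0,h\}$. In both cases, each resulting $g_v$ has $\|g_v\|_2^2\asymp\|g_v\|_1\asymp h\delta^{d-1}$.

The Fourier transform of $g_v$ in the variable $x_d$ is $\lesssim h\wedge|\xi_d|^{-1}$, and it vanishes outside a set of $x'$ of measure $O(\delta^{d-1})$. For $t\le1/2$, Plancherel's identity in $x'$ gives
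\[
\|Tg_v\|^2\lesssim\|g_v\|_1^2+\delta^{d-1}\int\frac{(h\wedge|\xi_d|^{-1})^2}{(1+|\xi_d|)^{2t}}\,d\xi_d\lesssim\delta^{d-1}h^{1+2t}L=\frac1n.
\]
This gives the lower bound $h$. The larger of the two lower bounds is at least $\epsilon_n^2/L$. \qed

\section{Proof of Theorem~\ref{thm:besov}}

For (1), apply Lemma~\ref{lem:approx} to $\psi=f_0$, with $2^{i_*\beta p}\asymp n$. The error is bounded and $p\le2$, so $\|f_0-\psi_*\|_2^2\lesssim\|f_0-\psi_*\|_p^p\lesssim1/n$. The atom with indices $(i,z)$ has smallest eigenvalue $4^{-i}$ and
\[
\kappa_{iz}\asymp\sqrt n\,2^{-i(t+d/2)}|c_{iz}|.
\]
Let $f_*$ consist of the atoms with $\kappa_{iz}\ge1$.

The rows of the Gram matrix of $(K_{iz})_z$ have sums $\lessapprox2^{-id}$. Hence the atoms discarded at level $i$ have a sum of squared norm $\lessapprox n^{-1}4^{it}\sum_{\kappa_{iz}<1}\kappa_{iz}^2$. Adding the penalty of the retained atoms, level $i$ contributes to the bound of Theorem~\ref{thm:oracle} an amount
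\[
\lessapprox\frac{4^{it}}n\sum_z\min\{\kappa_{iz}^2,\kappa_{iz}^t\}\le\frac{4^{it}}n\sum_z\kappa_{iz}^{p_*},
\]
where we used $t\le p_*\le2$. Since $p_*\le p$, H\"older's inequality gives $\sum_z|c_{iz}|^{p_*}\lessapprox2^{id-i\beta p_*}$. The contribution is therefore
\[
\lessapprox n^{p_*/2-1}\,2^{i\{d+2t-p_*(\beta+t+d/2)\}}=n^{p_*/2-1}=n^{-2\beta/(2\beta+2t+d)}.
\]
There are $O(L)$ levels, so (1) follows from \eqref{eq:L1} and Theorem~\ref{thm:oracle}.

For (2), a bounded function of bounded variation satisfies $\|f_0(\cdot+y)-f_0\|_p^p\lesssim|y|$ for $1\le p\le2$. It therefore lies in a ball of $B^{1/p}_{p,\infty}$. Take $p=2-2/(d+2t)$ and $\beta=1/p$. Then $p_*=p\ge1\ge t$, and (1) gives the rate $n^{p/2-1}=n^{-1/(d+2t)}$. \qed

\appendix

\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
All maps are bounded, so $e^{X(v)}/\int e^{X(v)}d\Lambda$ has moments of every order, and all expectations below are finite.

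(1) Apply Jensen's inequality conditionally on $W$, and then integrate over $W$.

(2) Let $\delta:=\varepsilon/\rho$, which we may assume positive, and write $X(v')=(1-\delta)X(v)+\delta X''$. A Gaussian computation gives
\[
Ee^{X''}=\exp\{\tfrac12\|v'-v\|^2(\delta^{-2}-\delta^{-1})\}\le e^{\rho^2/2}.
\]
By H\"older's inequality, Jensen's inequality and \eqref{eq:jensen},
\[
\Phi(\Lambda,v')\le(1-\delta)\Phi(\Lambda,v)+\delta(\log|\Lambda|+\rho^2/2)\le\Phi(\Lambda,v)+\delta\rho^2.
\]
Part (1) with $G=0$ then gives $\EE W(v'-v)\le2\rho\varepsilon+\varepsilon^2/2$. Replacing $v'$ by $2v-v'$ gives the other sign.

(3) Write $Uh=U_0h+h_0$. We may assume $c>0$. By homogeneity and continuity, $\|U_0h+yh_0\|^2\le\|h\|^2+c^2y^2$ for all real $y$. Thus $(h,cy)\mapsto U_0h+yh_0$ is a linear contraction $\bar U:\HH\oplus\R\to\HH$.

Put $\bar v:=(v,c)$, so that $\Phi(\Lambda,\bar v)=\Phi(\Lambda,v)-c^2/2$. As a process in $\omega$, $X(\bar v)$ has the law of
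\[
X_1(Uv)+X_2\big((I-\bar U^*\bar U)^{1/2}\bar v\big),
\]
where $X_1$ and $X_2$ are built from independent noises. Move the expectation over the second noise inside the logarithm. Since $Ee^{X_2}=1$, this gives $\Phi(\Lambda,\bar v)\le\Phi(\Lambda,Uv)$.

(4) For deterministic $h$ we have $EW(h)=0$, and hence
\[
\Phi(\Lambda,v+h)+\tfrac12\|h\|^2=E\log\int e^{X(v)-\langle v,h\rangle}d\Lambda.
\]
The right side is convex in $h$, and Jensen's inequality concludes.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agapiou and Wang(2021)]{AW}
S.~Agapiou and S.~Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. arXiv:2112.05679, 2021.

\bibitem[Canale and De~Blasi(2017)]{CDB}
A.~Canale and P.~De~Blasi. Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. \emph{Bernoulli}, 23, 2017.

\bibitem[Cand\`es and Donoho(2002)]{CD}
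E.~J. Cand\`es and D.~L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. \emph{Ann. Statist.}, 30, 2002.

\bibitem[del \'Alamo and Munk(2019)]{AM}
M.~del \'Alamo and A.~Munk. Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515, 2019.

\bibitem[Donoho(1995)]{Don}
D.~L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.}, 2, 1995.

\bibitem[Erb et~al.(2019)]{EHR}
W.~Erb, T.~Hangelbroek and A.~Ron. Anisotropic Gaussian approximation in $L_2(\R^2)$. arXiv preprint, 2019.

\bibitem[Giordano and Szab\'o(2026)]{GS}
M.~Giordano and B.~Szab\'o. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

\bibitem[Hangelbroek and Ron(2010)]{HR}
T.~Hangelbroek and A.~Ron. Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.}, 259, 2010.

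\bibitem[Knapik and Salomond(2018)]{KS}
B.~Knapik and J.-B. Salomond. A general approach to posterior contraction in nonparametric inverse problems. \emph{Bernoulli}, 24, 2018.

\bibitem[Lassas and Siltanen(2004)]{LS}
M.~Lassas and S.~Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? \emph{Inverse Problems}, 20, 2004.

\bibitem[Last and Penrose(2017)]{LP}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Li and Ghosal(2017)]{LG}
M.~Li and S.~Ghosal. Bayesian detection of image boundaries. \emph{Ann. Statist.}, 45, 2017.

\bibitem[Monard et~al.(2019)]{MNP}
F.~Monard, R.~Nickl and G.~P. Paternain. Efficient nonparametric Bayesian inference for X-ray transforms. \emph{Ann. Statist.}, 47, 2019.

\bibitem[Naulet and Barat(2015)]{NB}
Z.~Naulet and \'E.~Barat. Some aspects of symmetric Gamma process mixtures. arXiv:1504.00476, 2015.

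\bibitem[Naulet and Barat(2016)]{NB2}
Z.~Naulet and \'E.~Barat. Bayesian nonparametric estimation for quantum homodyne tomography. arXiv:1610.01895, 2016.

\bibitem[Naulet and Rousseau(2016)]{NR}
Z.~Naulet and J.~Rousseau. Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536, 2016.

\bibitem[Pisier(1981)]{Pis}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole polytechnique, 1980--1981.

\bibitem[Ray(2013)]{Ray}
K.~Ray. Bayesian inverse problems with non-conjugate priors. \emph{Electron. J. Stat.}, 7, 2013.

\bibitem[Tsilevich et~al.(2001)]{TVY}
N.~Tsilevich, A.~Vershik and M.~Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.}, 185, 2001.

\bibitem[Tsybakov(2009)]{Tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

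\bibitem[Wolpert et~al.(2011)]{WCT}
R.~L. Wolpert, M.~A. Clyde and C.~Tu. Stochastic expansions using continuous dictionaries: L\'evy adaptive regression kernels. \emph{Ann. Statist.}, 39, 2011.

\end{thebibliography}

\end{document}
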